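\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{ex}[defi]{Example}

\begin{document}

\title{The noise classes in the AR$(1)$ characterization of multivariate stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each positive definite matrix $H$, the strictly stationary processes indexed by the integers correspond, through an AR$(1)$ equation, to a class $\cG_H$ of noises. We extend this characterization to all invertible hyperbolic coefficient matrices and determine how the class depends on the coefficient, with no moment or mixing assumptions. A noise is either of subexponential growth and admits every coefficient, or its admissible coefficients meet each line through the origin in a set of logarithmic capacity zero. For ergodic noises, the exceptional sets that occur are exactly the $F_\sigma$ sets of capacity zero. In every dimension, we characterize by a polynomial inequality when admissibility of a $\sigma$-compact set of matrices forces admissibility of another matrix. In continuous time the dichotomy fails, and every $F_\sigma$ set occurs.
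\end{abstract}

\section{Introduction}

A standard way to model a stationary time series is to feed a noise into a linear recursion. The law of the noise is usually held fixed while the coefficient varies. One therefore needs to know which stationary processes arise from such recursions, and for which coefficients a given noise produces a stationary process.

In discrete time, the first question was answered by Viitasaari \cite{Vii} and by Voutilainen, Viitasaari and Ilmonen \cite{VVI} in dimension one, and by Voutilainen \cite[Theorem 2.4]{Vou} in dimension $n$. The latter theorem states that, for a fixed positive definite $H$, a process $X$ is stationary if and only if $e^{tH}X_t\to0$ in probability as $t\to-\infty$ and
\begin{equation*}
X_t-e^{-H}X_{t-1}=G_t-G_{t-1},\qquad t\in\Z,
\end{equation*}
for a (unique) $G\in\cG_H$. The class $\cG_H$ consists of the stationary increment processes with $G_0=0$ for which $\sum_{k\le0}e^{kH}(G_k-G_{k-1})$ converges in probability. The theorem has since been carried over to random fields \cite{VVI2,Vou2,VIV}.

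The second question concerns the classes $\cG_H$ themselves, and it was noted already in \cite{Vii} that it is unclear which processes they contain. In \cite{Vou,Vou2} one finds sufficient conditions in terms of logarithmic moments. A first logarithmic moment is enough by Brandt's theorem \cite{Bra}, and so, more generally, is subexponential growth, called temperedness in the theory of random dynamical systems \cite{Arn}. For i.i.d.\ increments there are necessary and sufficient conditions \cite{BLV}. All these criteria give the same answer for every $H$. For dependent increments, however, very large values can cancel each other for one coefficient and fail to cancel for another.

We determine the extent of this cancellation. A noise that is admissible for a set of positive logarithmic capacity on one line through the origin must be tempered (Theorem \ref{thm:dichotomy}). In particular, $\bigcap_H\cG_H$ is exactly the class of tempered noises. We find all the subsets of a line that occur as sets of admissible coefficients (Theorem \ref{thm:sets}), and all the inclusions between a class and an intersection of classes over a $\sigma$-compact set of matrices (Theorem \ref{thm:hull}). To our knowledge these results are new also for $n=1$. Their closest relatives are in complex analysis. By theorems of Lelong \cite{Lel} and Rib\'on \cite{Rib}, the convergence sets of divergent power series depending polynomially on one parameter, with linearly growing degrees, are the $F_\sigma$ sets of capacity zero. We borrow the potential theoretic tools of that subject. Its theorems do not apply path by path, since for a non-tempered noise our series never converge almost surely.

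In continuous time, the AR$(1)$ equation is replaced by the Langevin equation $dX_t=-HX_t\,dt+dG_t$. Barndorff-Nielsen and Basse-O'Connor \cite{BB} constructed stationary solutions for integrable noises, and the characterization of stationary processes is due to \cite{Vii,VVITT}. The two time settings are treated in parallel in \cite{Vou}. We show that their noise classes behave very differently: in continuous time, capacity puts no restriction on the set of admissible parameters (Theorem \ref{thm:cont}).

Subsection \ref{sec:disc} contains the statements in discrete time and Subsection \ref{sec:cont} those in continuous time. Section \ref{sec:proofs} gives the proofs in the same order.

\section{Main results}

Processes take values in $\R^n$, and stationarity is meant in the strict sense. A \emph{noise} is a process $G$ with stationary increments and $G_0=0$. It is called ergodic if its increments are ergodic. We write $\Vert\cdot\Vert$ for the Euclidean norm and the operator norm, and $H>0$ or $H\ge0$ for a symmetric matrix that is positive definite or semidefinite.

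A Borel set $F\subset\R$ is \emph{polar}, or of logarithmic capacity zero, if $\iint\log|a-b|\,d\nu(a)d\nu(b)=-\infty$ for every probability measure $\nu$ with compact support in $F$. Polar sets have Hausdorff dimension zero, but they can be uncountable. We use the following consequences of the theorems of Frostman and of Fekete and Szeg\H{o}; see \cite[Sections 3.2, 3.3 and 5.5]{Ran}.
\begin{itemize}
\item[(P1)] A non-polar compact set carries a probability measure $\nu$ that vanishes on polar sets and satisfies $\inf_{z\in\mathbb{C}}\int\log|a-z|\,d\nu(a)>-\infty$.
\item[(P2)] If $J\ne\emptyset$ is compact and polar and $\eta>0$, there is a monic polynomial $q$ of some degree $d\ge1$, with all its zeros in $J$, such that $|q|\le\eta^d$ on $J$.
\end{itemize}

\subsection{Discrete time}
\label{sec:disc}

Let $\cM$ be the set of invertible real $n\times n$ matrices with no eigenvalue of modulus one. For $\Phi\in\cM$, let $\Pi$ be the spectral projection belonging to the eigenvalues inside the unit circle, and set
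\begin{equation*}
\Gamma_k=\Gamma_k(\Phi)=\begin{cases}\Phi^k\Pi,&k\ge0,\\-\Phi^k(I-\Pi),&k<0.\end{cases}
\end{equation*}

\begin{defi}
For a noise $G$, put $\Delta_tG=G_t-G_{t-1}$ and
\begin{equation*}
S_t^N(\Phi)=\sum_{|k|\le N}\Gamma_k(\Phi)\Delta_{t-k}G.
\end{equation*}
We write $G\in\cG(\Phi)$ if $S_0^N(\Phi)$ converges in probability as $N\to\infty$. The set of admissible coefficients of $G$ is
\begin{equation*}
\cA(G)=\{\Phi\in\cM:G\in\cG(\Phi)\}.
\end{equation*}
For an invertible matrix $\Psi$, we put $\cA_\Psi(G)=\{a\in\R:a\Psi\in\cA(G)\}$.
\end{defi}

For $H>0$ we have $\cG(e^{-H})=\cG_H$. We begin with a single coefficient.

\begin{theorem}
\label{thm:char}
Let $\Phi\in\cM$.
\begin{itemize}
\item[(1)] A process $X=(X_t)_{t\in\Z}$ is stationary if and only if $\Gamma_kX_{-k}\to0$ in probability as $|k|\to\infty$ and
\begin{equation}
\label{ar}
X_t-\Phi X_{t-1}=\Delta_tG,\qquad t\in\Z,
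\end{equation}
for some noise $G$. In that case $G$ is unique, $G\in\cG(\Phi)$, and $S_t^N(\Phi)\to X_t$ in probability. Every $G\in\cG(\Phi)$ arises in this way.
\item[(2)] A noise belongs to $\cG(\Phi)$ if and only if some subsequence of $(S_0^N(\Phi))_N$ is bounded in probability. For an ergodic noise outside $\cG(\Phi)$, we have $\Vert S_0^N(\Phi)\Vert\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{rem}
Part (1) is a direct extension of \cite[Theorem 2.4]{Vou}, which is the case $\Phi=e^{-H}$. It shows that $\cA(G)$ is the set of $\Phi\in\cM$ for which \eqref{ar} has a stationary solution. If $\Phi$ has an eigenvalue of modulus one, the homogeneous equation has non-zero stationary solutions, and the noise no longer determines the process. Part (2) is in the spirit of Schmidt's tightness criterion for coboundaries \cite{Sch} and of the alternative for i.i.d.\ perpetuities in \cite{GM}.
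\end{rem}

Next, we let the coefficient vary.

\begin{defi}
A process $Z$ is tempered if $\log^+\Vert Z_t\Vert=o(|t|)$ almost surely as $|t|\to\infty$. A noise $G$ is called tempered if $\Delta G$ is tempered.
\end{defi}

\begin{theorem}
\label{thm:dichotomy}
For a noise $G$, the following are equivalent.
\begin{itemize}
\item[(1)] $G$ is tempered.
\item[(2)] $\cA(G)=\cM$.
\item[(3)] $G\in\cG_H$ for all $H>0$.
\item[(4)] $\cA_\Psi(G)$ is non-polar for some invertible $\Psi$.
\item[(5)] $S_0^N(\Phi)$ converges almost surely for some $\Phi\in\cM$.
\end{itemize}
For each $\Phi\in\cM$, the stationary processes that correspond to these noises through \eqref{ar} are exactly the tempered ones.
\end{theorem}

\begin{rem}
\label{rem:iid}
The consequences of (1) are standard, and (5)$\Rightarrow$(1) can also be derived from the results of Tanny \cite{Tan} and O'Brien \cite{OB}. The new assertion is that (1) follows from (2), (3) or (4).

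By the Borel--Cantelli lemma, $\e\log^+\Vert G_1\Vert<\infty$ implies (1). If the increments are i.i.d., the converse holds as well, and by L\'evy's theorem convergence in probability of $S_0^N(\Phi)$ implies (5). We recover the classical fact that, for any $\Phi\in\cM$, a noise with i.i.d.\ increments lies in $\cG(\Phi)$ if and only if $\e\log^+\Vert G_1\Vert<\infty$.
\end{rem}

The capacity condition in (4) cannot be weakened. The next theorem lists all possibilities along a line. For $n=1$ and $\Psi=1$, it lists all the sets $\cA(G)$.

\begin{theorem}
\label{thm:sets}
Let $\Psi$ be invertible, let $D=\{a\in\R:a\Psi\in\cM\}$, and let $A\subset D$.
\begin{itemize}
\item[(1)] There is an ergodic noise with $\cA_\Psi(G)=A$ if and only if $A=D$ or $A$ is a polar $F_\sigma$ set. The increments can then be chosen as a factor of an i.i.d.\ sequence.
\item[(2)] There is a noise with $\cA_\Psi(G)=A$ if and only if $A=D$ or $A$ is the intersection of a sequence of polar $F_\sigma$ sets.
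\end{itemize}
\end{theorem}

In the parametrization of \cite{Vou}, we obtain the following.

\begin{kor}
\label{kor:H}
Fix $H_0\ge0$. As $G$ ranges over the ergodic noises, the sets $\{h>0:G\in\cG_{H_0+hI}\}$ are exactly $(0,\infty)$ and its polar $F_\sigma$ subsets. For any noise that is not tempered, $\{H>0:G\in\cG_H\}$ is a Lebesgue null set of symmetric matrices.
\end{kor}

For $n\ge2$, matrices on different lines also constrain each other. To describe how, let $\cP_d$ be the space of sequences $p=(z_0,z_1,\dots)$ in $\R^n$ with $z_k=0$ for $k\ge d$. We call these sequences vector polynomials and write
\begin{equation*}
p(\Phi)=\sum_k\Phi^kz_k,\qquad |p|=\max_k\Vert z_k\Vert.
\end{equation*}
The following definition is a measure theoretic variant of the projective hull of Harvey and Lawson \cite{HL}.

\begin{defi}
The hull $\widehat E$ of a set $E\subset\cM$ consists of those $\Psi\in\cM$ for which there are $c\in(0,1)$ and a probability measure $\mu$ with compact support in $E$ such that
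\begin{equation}
\label{hull}
\mu\{\Phi:\Vert p(\Phi)\Vert\ge c^d\Vert p(\Psi)\Vert\}\ge c\qquad\text{for all }d\ge1\text{ and }p\in\cP_d.
\end{equation}
\end{defi}

\begin{theorem}
\label{thm:hull}
Let $E\subset\cM$ be non-empty and $\sigma$-compact, and let $\Psi\in\cM$. Then
\begin{equation*}
\bigcap_{\Phi\in E}\cG(\Phi)\subset\cG(\Psi)\quad\text{if and only if}\quad\Psi\in\widehat E.
\end{equation*}
In particular, the intersection is the class of tempered noises if and only if $\widehat E=\cM$.
\end{theorem}

\begin{ex}
Let $E=\{\Phi_1,\dots,\Phi_r\}$. Then $\Psi\in\widehat E$ if and only if there are matrices $B_i$ with
\begin{equation*}
\Psi^k=B_1\Phi_1^k+\dots+B_r\Phi_r^k\qquad\text{for all }k\ge0.
\end{equation*}
Indeed, \eqref{hull} forces $p(\Psi)=0$ whenever all $p(\Phi_i)$ vanish, so $p(\Psi)$ is a linear function of $(p(\Phi_i))_i$. Conversely, such a relation gives \eqref{hull} with $\mu$ uniform and $c$ small.

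The case $r=1$ shows that $\cG(\Phi)\subset\cG(\Psi)$ only if $\Phi=\Psi$. Thus no class $\cG_H$ contains another. For $a\ne b$, the hull of $\{aI,bI\}$ is $\{\Psi:(\Psi-aI)(\Psi-bI)=0\}$, which is uncountable when $n\ge2$.
\end{ex}

For $n\ge2$, these results give the traces of the sets $\cA(G)$ on lines through the origin and the inclusions between the classes. We do not characterize the subsets of $\cM$ that equal $\cA(G)$ for a single noise in that case.

\subsection{Continuous time}
\label{sec:cont}

Here noises are indexed by $\R$ and have continuous paths. As in \cite{Vou}, for $H>0$ we write $G\in\cG_H$ if
\begin{equation}
\label{Lambda}
\Lambda_s(H)=\int_{-s}^0e^{Hu}\,dG_u=-e^{-Hs}G_{-s}-H\int_{-s}^0e^{Hu}G_u\,du
\end{equation}
converges in probability as $s\to\infty$. These are the noises for which the Langevin equation has a stationary solution. The next result should be compared with Corollary \ref{kor:H}.

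\begin{theorem}
\label{thm:cont}
Fix $H_0\ge0$ and $A\subset(0,\infty)$. There is an ergodic noise with
\begin{equation*}
\{h>0:G\in\cG_{H_0+hI}\}=A
\end{equation*}
if and only if $A$ is an $F_\sigma$ set. Without ergodicity, the necessary and sufficient condition is that $A$ is a countable intersection of $F_\sigma$ sets. In both cases $G$ can be chosen with smooth paths.
\end{theorem}

For instance, a scalar Langevin equation can have a stationary solution exactly for $H\in[1,2]$, or exactly for $H\ne1$. Neither can happen in discrete time. The moment condition of Remark \ref{rem:iid} does not carry over either.

\begin{ex}
\label{ex:moment}
There is a scalar ergodic noise with smooth paths such that $\sup_t\e|G_t|^\alpha<\infty$ for all $\alpha\in(0,1)$, and yet $G\notin\cG_H$ for every $H>0$. It is constructed at the end of the paper. Thus the first moment in \cite{BB} cannot be replaced by a lower one. In particular, the condition $\sup_{t\in[0,1]}\e(\log^+|G_t|)^{2+\delta}<\infty$ in Theorem 2.2 of the arXiv version of \cite{Vii} is not sufficient in continuous time.
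\end{ex}

\section{Proofs}
\label{sec:proofs}

\subsection{Discrete time}

We identify a noise with its increment process $Z=\Delta G$ and also write $Z\in\cG(\Phi)$. This property depends only on the law of $Z$, and it is preserved by linear combinations of jointly stationary processes.

The matrices $\Gamma_k$ commute with $\Phi$, and $\Gamma_k-\Phi\Gamma_{k-1}$ equals $I$ for $k=0$ and $0$ otherwise. They are the Laurent coefficients of $(I-z\Phi)^{-1}$ on $|z|=1$. By Cauchy's formula they are continuous in $\Phi$, and
\begin{equation}
\label{decay}
\Vert\Gamma_k(\Phi)\Vert\le C\theta^{|k|},
\end{equation}
where $C$ and $\theta<1$ can be chosen uniformly on compact subsets of $\cM$. For $N\ge1$, telescoping gives
\begin{equation}
\label{approx}
S_t^N-\Phi S_{t-1}^N=Z_t+\varepsilon_t^N,\qquad\varepsilon_t^N=\Gamma_{-N}Z_{t+N}-\Gamma_{N+1}Z_{t-N-1}.
\end{equation}
By \eqref{decay} and stationarity, $\varepsilon_t^N\to0$ in probability.

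\begin{proof}[Proof of Theorem \ref{thm:char}]
(1) A stationary $X$ satisfies the limit condition by \eqref{decay}. The process $X_t-\Phi X_{t-1}$ is then stationary, so it is the increment process of a unique noise. Conversely, assume \eqref{ar} and the limit condition. For $N>|t|$, telescoping gives
\begin{equation*}
S_t^N=X_t+\Phi^t\Gamma_{-N-t}X_{N+t}-\Phi^t\Gamma_{N+1-t}X_{t-N-1}.
\end{equation*}
Hence $S_t^N\to X_t$ in probability. So $G\in\cG(\Phi)$, and $X$ is stationary because each $S^N$ is. Finally, if $G\in\cG(\Phi)$, then $S_t^N$ converges in probability for every $t$ by stationarity. The limit is stationary, and it solves \eqref{ar} by \eqref{approx}.

(2) A sequence converging in probability is bounded in probability. For the other assertions, let $\overline{\R^n}=\R^n\cup\{\infty\}$ be the one-point compactification. The laws of $(Z,S^N)$ on $(\R^n\times\overline{\R^n})^\Z$ are tight. So every subsequence has a further subsequence converging in law to a stationary pair $(Z',Y)$, where $Z'$ has the law of $Z$.

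Since $\Phi$ is invertible, $F(z,y)=\Phi y+z$ extends continuously to $\R^n\times\overline{\R^n}$ by $F(z,\infty)=\infty$. By \eqref{approx}, the triple $(Z_t+\varepsilon_t^N,S_{t-1}^N,S_t^N)$ lies in the graph of $F$, which is closed. Hence $Y_t=F(Z'_t,Y_{t-1})$ almost surely. In particular, $B=\{Y_0\ne\infty\}$ coincides almost surely with the shift invariant event that all $Y_t$ are finite.

If we start from a subsequence that is bounded in probability, then $\p(B)=1$, and (1) gives $Z'\in\cG(\Phi)$. Now suppose that $Z$ is ergodic and $\Vert S_0^N\Vert$ does not tend to infinity in probability. We start from a subsequence along which $\p(\Vert S_0^N\Vert\le m)\ge\delta$ for some $m$ and $\delta>0$, and obtain $\p(B)\ge\delta$. Conditionally on $B$, the pair $(Z',Y)$ is still stationary. The conditional law of $Z'$ is invariant and absolutely continuous with respect to the ergodic law of $Z$, so the two laws are equal. Again (1) gives $Z\in\cG(\Phi)$.
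\end{proof}

\begin{lemma}
\label{lem:borel}
For $\epsilon\in(0,1)$, the set
\begin{equation*}
A_\epsilon(G)=\bigcup_{m\ge1}\bigcap_{N\ge1}\{\Phi\in\cM:\p(\Vert S_0^N(\Phi)\Vert\le m)\ge1-\epsilon\}
\end{equation*}
is $\sigma$-compact. These sets decrease to $\cA(G)$ as $\epsilon\downarrow0$. If $G$ is ergodic, then $\cA(G)=A_{1/2}(G)$.
\end{lemma}

\begin{proof}
Since $S_0^N(\Phi)$ is continuous in $\Phi$, Fatou's lemma shows that the probability above is upper semicontinuous in $\Phi$. So each intersection over $N$ is relatively closed in the open set $\cM$, and hence $\sigma$-compact. The other claims follow from Theorem \ref{thm:char}(2).
\end{proof}

The next lemma is the main step. It turns convergence in probability for many coefficients into a pathwise bound. For $s<t$, let
\begin{equation*}
p_{s,t}=(Z_t,Z_{t-1},\dots,Z_{s+1},0,\dots)\in\cP_{t-s}.
\end{equation*}

\begin{lemma}
\label{lem:times}
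Let $\mu$ be a probability measure with compact support in $\cA(G)$, let $c\in(0,1)$, and let $\ell$ be a seminorm on the vector polynomials such that
\begin{equation}
\label{dominate}
\mu\{\Phi:\Vert p(\Phi)\Vert\ge c^d\ell(p)\}\ge c\qquad\text{for all }d\ge1\text{ and }p\in\cP_d.
\end{equation}
Then there is a random set $R\subset\Z$, jointly stationary with $Z$, which almost surely is unbounded in both directions and satisfies
\begin{equation*}
t-s=o(|t|),\qquad\log^+\ell(p_{s,t})=o(|t|)
\end{equation*}
as $|t|\to\infty$ through pairs $s<t$ of consecutive points of $R$.
\end{lemma}

\begin{proof}
We work on the path space of $Z$ with the shift $T$. By dominated convergence, $(\omega,\Phi)\mapsto S_0^N(\Phi)(\omega)$ is Cauchy in measure for $\p\otimes\mu$. Let $\xi$ be a jointly measurable $\R^n$-valued limit, and set $X_t(\Phi)(\omega)=\xi(T^t\omega,\Phi)$. By \eqref{approx} and Fubini's theorem, almost surely \eqref{ar} holds for $\mu$-almost every $\Phi$. For these $\Phi$, iteration gives
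\begin{equation}
\label{block}
p_{s,t}(\Phi)=X_t(\Phi)-\Phi^{t-s}X_s(\Phi),\qquad s<t.
\end{equation}
Define
\begin{equation*}
U_t=\min\{m\in\mathbb{N}:\mu\{\Phi:\Vert X_t(\Phi)\Vert>m\}<c/2\},\qquad U=\min_tU_t,
\end{equation*}
and $R=\{t:U_t=U\}$. Then $R$ is non-empty and jointly stationary with $Z$.

By Birkhoff's theorem, $R$ has density $\p(0\in R\mid\mathcal{I})$ in both directions, where $\mathcal{I}$ is the invariant $\sigma$-field. On the invariant event where this density vanishes, each $t$ lies outside $R$ almost surely. As $R\ne\emptyset$, that event is null. Consequently, if $(r_i)_{i\in\Z}$ enumerates $R$ increasingly, then $r_i/i$ has a finite positive limit as $|i|\to\infty$. This gives $r_i-r_{i-1}=o(|r_i|)$.

Let $\rho\ge1$ bound $\Vert\Phi\Vert$ on the support of $\mu$, and let $s<t$ belong to $R$. Both $\Vert X_s(\Phi)\Vert$ and $\Vert X_t(\Phi)\Vert$ are at most $U$ on a set of $\mu$-measure greater than $1-c$. This set meets the set in \eqref{dominate}, taken for $p=p_{s,t}$ and $d=t-s$, in positive measure. So \eqref{block} yields
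\begin{equation*}
\ell(p_{s,t})\le2U(\rho/c)^{t-s},
\end{equation*}
which proves the remaining claim.
\end{proof}

We also need a polynomial inequality of Bernstein--Walsh type, proved by the usual factorization argument.

\begin{lemma}
\label{lem:remez}
Let $F\subset\R$ be compact and non-polar, let $\nu$ be as in (P1), and let $\Psi$ be invertible. There is $c\in(0,1)$ such that
\begin{equation*}
\nu\{a:\Vert p(a\Psi)\Vert\ge c^d|p|\}\ge c\qquad\text{for all }d\ge1\text{ and }p\in\cP_d.
\end{equation*}
\end{lemma}

\begin{proof}
Take $r\ge1$ with $F\subset[-r,r]$. For $z\in\mathbb{C}$ and $a\in F$, put
\begin{equation*}
h_z(a)=\log\frac{r(1+|z|)}{|a-z|}\ge0.
\end{equation*}
There is $\kappa\in(0,\infty)$ with $\int h_z\,d\nu\le\kappa$ for all $z$. This follows from (P1) if $|z|\le2r$, and from $h_z\le\log(4r)$ otherwise.

Let $q(a)=b\prod_i(a-w_i)$ be a scalar polynomial of degree less than $d$, and let $|q|$ be the largest modulus of its coefficients. Since $|q|\le|b|\prod_i(1+|w_i|)$, we have $|q(a)|\ge|q|\exp(-\sum_ih_{w_i}(a))$. By Markov's inequality, $|q(a)|\ge e^{-2\kappa d}|q|$ on a set of $\nu$-measure at least $1/2$.

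Put $\rho=\max(1,\Vert\Psi^{-1}\Vert)$. Some coordinate $q$ of $p(a\Psi)=\sum_ka^k\Psi^kz_k$ satisfies $|q|\ge n^{-1/2}\rho^{-d}|p|$. Hence we may take $c=\min(1/2,\,e^{-2\kappa}n^{-1/2}\rho^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Assume (1). Almost surely, for every $\epsilon>0$ there is a finite $C_\epsilon$ with $\Vert Z_t\Vert\le C_\epsilon e^{\epsilon|t|}$ for all $t$. By \eqref{decay}, for each $\Phi\in\cM$ the series $X_t=\sum_k\Gamma_kZ_{t-k}$ converges absolutely, and $\Vert X_t\Vert=O(e^{\epsilon|t|})$ for all small $\epsilon$. This proves (2) and (5), and shows that $X$ is tempered. Conversely, if $X$ is tempered, so is $X_t-\Phi X_{t-1}$. The last sentence of the theorem follows.

The implication (2)$\Rightarrow$(3) is clear, and (3) gives $(0,1)\subset\cA_I(G)$, hence (4).

Assume (4). The set $\cA_\Psi(G)$ is Borel by Lemma \ref{lem:borel}, and it contains a non-polar compact set $F$. By Lemma \ref{lem:remez}, the image $\mu$ of $\nu$ under $a\mapsto a\Psi$ satisfies \eqref{dominate} with $\ell(p)=|p|$. Let $R$ be given by Lemma \ref{lem:times}. For $u\in\Z$, let $s<u\le t$ with $s,t$ consecutive in $R$. Then $t/u\to1$ as $|u|\to\infty$, and
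\begin{equation*}
\log^+\Vert Z_u\Vert\le\log^+|p_{s,t}|=o(|u|).
\end{equation*}
This is (1).

Finally, assume (5). Applying $\Pi$ and $I-\Pi$ to $S_0^N-S_0^{N-1}$, we see that $\Phi^N\Pi Z_{-N}$ and $\Phi^{-N}(I-\Pi)Z_N$ tend to zero almost surely. With $\rho=\max(\Vert\Phi\Vert,\Vert\Phi^{-1}\Vert)$, both $\Pi Z_{-N}$ and $(I-\Pi)Z_N$ are therefore $O(\rho^N)$. So $\Pi Z\in\cG(aI)$ for $0<a<1/\rho$, and $(I-\Pi)Z\in\cG(aI)$ for $a>\rho$. By (4)$\Rightarrow$(1), both processes are tempered, and so is their sum.
\end{proof}

The following lemma replaces a block of noise values by a single value at the end of the block.

\begin{lemma}
\label{lem:collapse}
Let $P_t=(z_{t,0},z_{t,1},\dots)$, $t\in\Z$, be a stationary sequence of random vector polynomials. Assume that almost surely, for each $t$, only finitely many pairs $k\ge j\ge0$ have $z_{t+j,k}\ne0$. For $\Phi\in\cM$, put
\begin{equation*}
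Z_t=\sum_{k\ge0}z_{t+k,k},\qquad W_t(\Phi)=\sum_{j\ge1}\sum_{k\ge j}\Phi^{k-j}z_{t+j,k}.
\end{equation*}
Then
\begin{equation}
\label{cohom}
Z_t=W_t(\Phi)-\Phi W_{t-1}(\Phi)+P_t(\Phi).
\end{equation}
In particular, $Z\in\cG(\Phi)$ if and only if $(P_t(\Phi))_{t\in\Z}\in\cG(\Phi)$.
\end{lemma}

\begin{proof}
Shifting the index $j$ gives $\Phi W_{t-1}=\sum_{j\ge0}\sum_{k>j}\Phi^{k-j}z_{t+j,k}$. Adding $Z_t$ supplies the terms with $k=j$, and the total is $P_t(\Phi)+W_t$. All these processes are jointly stationary, and $(W_t-\Phi W_{t-1})_t\in\cG(\Phi)$ by Theorem \ref{thm:char}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
\emph{Necessity.} If $G$ is tempered, then $\cA_\Psi(G)=D$, so assume that it is not. In the ergodic case, $\cA_\Psi(G)$ is polar by Theorem \ref{thm:dichotomy} and $F_\sigma$ by Lemma \ref{lem:borel}.

In general, let $\int Q\,d\pi(Q)$ be the ergodic decomposition of the law of $Z$. The non-tempered $Q$ have total mass $\delta>0$. By Lemma \ref{lem:borel}, it suffices to prove that $F_\epsilon=\{a:a\Psi\in A_\epsilon(G)\}$ is polar for $\epsilon<\delta$. For $a\in F_\epsilon$ there is $m$ such that
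\begin{equation*}
\int Q(\Vert S_0^N(a\Psi)\Vert\le m)\,d\pi(Q)\ge1-\epsilon\qquad\text{for all }N.
\end{equation*}
By Theorem \ref{thm:char}(2), the integrand tends to zero when $a\notin\cA_\Psi(Q)$. Thus $\pi\{Q:a\in\cA_\Psi(Q)\}\ge1-\epsilon$. The relation $a\in\cA_\Psi(Q)$ is jointly measurable because $\cA(Q)=A_{1/2}(Q)$. If $F_\epsilon$ were non-polar, it would carry a measure $\nu$ as in (P1). For non-tempered $Q$ the set $\cA_\Psi(Q)$ is polar, and hence $\nu$-null. Fubini's theorem would give
\begin{equation*}
1-\epsilon\le\int\nu(\cA_\Psi(Q))\,d\pi(Q)\le1-\delta,
\end{equation*}
a contradiction.

\emph{Sufficiency in (1).} For $A=D$ take $G=0$. For $A=\emptyset$ take i.i.d.\ increments with no logarithmic moment. Now let $A\ne\emptyset$ be the union of increasing compact polar sets $K_m$, with $K_0=\emptyset$. Since $K_m$ has empty interior, each component of $\R\setminus K_{m-1}$ can be cut into countably many compact intervals whose endpoints lie outside $K_m$. Intersecting these intervals with $K_m$, we write $A$ as a union of disjoint compact sets $C_1,C_2,\dots$ with $C_1\ne\emptyset$. Distances to empty sets are taken to be infinite.

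Put $J_m=C_1\cup\dots\cup C_m$. Choose positive $\epsilon_m\downarrow0$ with $2\epsilon_m<\dist(C_i,C_j)$ for $i<j\le m+1$. We claim that
\begin{equation}
\label{far}
a\notin A\quad\Longrightarrow\quad\dist(a,J_m)\ge\epsilon_m\text{ for infinitely many }m.
\end{equation}
Suppose that for all large $m$ there is $i(m)\le m$ with $\dist(a,C_{i(m)})<\epsilon_m$. Then $\dist(C_{i(m)},C_{i(m+1)})<2\epsilon_m$, which forces $i(m+1)=i(m)$. So $a$ lies at distance zero from one $C_i$, and $a\in A$. This proves \eqref{far}.

Apply (P2) to $J_m$ and $\eta_m=\epsilon_m\exp(-2^m)$ to get $q_m$ of degree $d_m$. Write $\eta_m^{-d_m}q_m(a)=\sum_kb_{m,k}a^k$, fix a unit vector $v$, and let $p_m=(b_{m,k}\Psi^{-k}v)_{k\ge0}$. Then $p_m(a\Psi)=\eta_m^{-d_m}q_m(a)v$. As the zeros of $q_m$ lie in $J_m$,
\begin{equation*}
\Vert p_m(a\Psi)\Vert\le1\ \text{ if }a\in J_m,\qquad\Vert p_m(a\Psi)\Vert\ge\exp(2^md_m)\ \text{ if }\dist(a,J_m)\ge\epsilon_m.
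\end{equation*}
Let $P_t$ be i.i.d., equal to $p_m$ with probability $2^{-m}/d_m$ for $m\ge1$, and to zero with the remaining probability. The degree of $P_t$ has finite mean, so the hypothesis of Lemma \ref{lem:collapse} holds by the Borel--Cantelli lemma. The resulting $Z$ is a factor of an i.i.d.\ sequence, and hence ergodic. By Lemma \ref{lem:collapse} and Remark \ref{rem:iid}, a point $a\in D$ lies in $\cA_\Psi(G)$ if and only if
\begin{equation*}
\e\log^+\Vert P_0(a\Psi)\Vert=\sum_{m\ge1}\frac{\log^+\Vert p_m(a\Psi)\Vert}{2^md_m}<\infty.
\end{equation*}
For $a\in A$, only finitely many terms are non-zero. For $a\notin A$, infinitely many terms are at least one by \eqref{far}. Thus $\cA_\Psi(G)=A$.

\emph{Sufficiency in (2).} Let $A=\bigcap_{j\ge1}F_j$ with each $F_j$ polar and $F_\sigma$. As $D$ is open, we may assume $F_j\subset D$. Realize each $F_j$ by (1), and mix the laws with weights $2^{-j}$. A sequence is Cauchy in probability under the mixture if and only if it is so under every component. Hence the mixture realizes $A$.
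\end{proof}

\begin{proof}[Proof of Corollary \ref{kor:H}]
We have $e^{-(H_0+hI)}=e^{-h}e^{-H_0}$, and the map $h\mapsto e^{-h}$ and its inverse preserve polar sets because they are locally bi-Lipschitz. The first claim follows from Theorem \ref{thm:sets} with $\Psi=e^{-H_0}$. For a non-tempered noise, Theorem \ref{thm:dichotomy} shows that the Borel set $\{H>0:G\in\cG_H\}$ meets every line of direction $I$ in a polar set. It is null by Fubini's theorem.
\end{proof}

For a bounded stationary $Z$, write $X_t(\Phi)=\sum_k\Gamma_k(\Phi)Z_{t-k}$ for the stationary solution. The next lemma supplies the building blocks for the necessity part of Theorem \ref{thm:hull}.

\begin{lemma}
\label{lem:level}
Let $K\subset\cM$ be non-empty and compact, let $\Psi\in\cM\setminus\widehat K$, and let $m\ge1$ be an integer. There is a bounded stationary $Z$ such that
\begin{equation}
\label{level}
\p(Z_0\ne0)\le2^{-m},\qquad\p(\Vert X_0(\Psi)\Vert\ge m)\ge1/2,
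\end{equation}
and $f_Z(\Phi):=\e\min(1,\Vert X_0(\Phi)\Vert)<4\cdot2^{-m}$ for all $\Phi\in K$.
\end{lemma}

\begin{proof}
Put $L=2^m$. We first show that for every probability measure $\mu$ on $K$ there is a bounded stationary $Z$ satisfying \eqref{level} and $\int f_Z\,d\mu\le3/L$. Let
\begin{equation*}
\rho=\max(\Vert\Psi\Vert,\Vert\Psi^{-1}\Vert),\qquad\beta=1+\max_{\Phi\in K}\sum_k\Vert\Gamma_k(\Phi)\Vert,\qquad c=\frac{1}{2m\beta L\rho^L}.
\end{equation*}
Since $\Psi\notin\widehat K$, the inequality in \eqref{hull} fails for some $d$ and $p\in\cP_d$. Then $p(\Psi)\ne0$, and we scale $p$ so that $\Vert p(\Psi)\Vert=2m\rho^{Ld}$. Outside a set of $\mu$-measure less than $c\le1/L$, we have
\begin{equation}
\label{small}
\beta\Vert p(\Phi)\Vert\le2m\beta(c\rho^L)^d\le1/L.
\end{equation}

Let $R$ be a uniformly chosen residue class modulo $Ld$. Put $P_t=p$ for $t\in R$ and $P_t=0$ otherwise, and define $Z$ and $W$ as in Lemma \ref{lem:collapse}. By \eqref{cohom} and the uniqueness of stationary solutions,
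\begin{equation*}
X_t(\Phi)=W_t(\Phi)+Y_t(\Phi),\qquad Y_t(\Phi)=\sum_k\Gamma_k(\Phi)P_{t-k}(\Phi).
\end{equation*}
With probability $1-1/L$, the set $R$ misses $\{0,\dots,d-1\}$. On this event $Z_0=0$ and $W_0(\Phi)=0$ for all $\Phi$. Since $\Vert Y_0(\Phi)\Vert\le\beta\Vert p(\Phi)\Vert$, we obtain $\int f_Z\,d\mu\le3/L$ from \eqref{small}.

The process $Y(\Psi)$ has period $Ld$. Let $j$ be the point of $R$ in $\{1,\dots,Ld\}$. Iterating the recursion over one period gives $Y_0(\Psi)=\Psi^{Ld}Y_0(\Psi)+\Psi^{Ld-j}p(\Psi)$, that is,
\begin{equation*}
p(\Psi)=(\Psi^{j-Ld}-\Psi^j)Y_0(\Psi).
\end{equation*}
Hence $\Vert Y_0(\Psi)\Vert\ge\Vert p(\Psi)\Vert/(2\rho^{Ld})=m$, and \eqref{level} follows.

We now remove $\mu$ by a minimax argument. The laws of bounded stationary processes satisfying \eqref{level} form a non-empty convex set. The function $f_Z$ is continuous on $K$ and depends affinely on the law of $Z$. So these functions form a convex subset of $C(K)$. Suppose that it misses the open convex set $O=\{g\in C(K):\max g<4/L\}$. The Hahn--Banach theorem gives a non-zero functional separating the two sets and bounded above on $O$. It is positive, because $O$ is stable under subtraction of non-negative functions. After normalization, it is a probability measure $\mu$ with $\int f_Z\,d\mu\ge4/L$ for all such $Z$. This contradicts the first part of the proof.
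\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
Let $\Psi\in\widehat E$ and $E\subset\cA(G)$. Apply Lemma \ref{lem:times} with $\ell(p)=\Vert p(\Psi)\Vert$. For $t\in R$, put $P_t=p_{s,t}$, where $s$ is the preceding point of $R$, and put $P_t=0$ for $t\notin R$. This stationary sequence satisfies the hypothesis of Lemma \ref{lem:collapse}, and the process $Z$ defined there is $\Delta G$. By Lemma \ref{lem:times}, the process $(P_t(\Psi))_t$ is tempered, so it belongs to $\cG(\Psi)$. Hence $G\in\cG(\Psi)$.

Now let $\Psi\notin\widehat E$. Write $E$ as an increasing union of non-empty compact sets $K_m$, and note that $\Psi\notin\widehat{K_m}$. Let $Z^m$, with solutions $X^m(\Phi)$, be given by Lemma \ref{lem:level} for $K_m$ and $m$. Let $\sigma_m$ be uniform random signs, and take all the $Z^m$ and $\sigma_m$ independent. By \eqref{level}, the sum
\begin{equation*}
Z_t=\sum_{m\ge1}\sigma_mZ_t^m
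\end{equation*}
has almost surely finitely many non-zero terms, and it defines a stationary process. For $\Phi\in E$ we have $\sum_m\e\min(1,\Vert X_t^m(\Phi)\Vert)<\infty$. So $\sum_m\sigma_mX_t^m(\Phi)$ converges almost surely to a stationary solution of \eqref{ar}, and $Z\in\cG(\Phi)$.

Suppose that $Z\in\cG(\Psi)$, with stationary solution $X$. The process $Z-2\sigma_mZ^m$ has the same law as $Z$. Hence $X_0-2\sigma_mX_0^m(\Psi)$ has the same law as $X_0$, and
\begin{equation*}
1/2\le\p(\Vert X_0^m(\Psi)\Vert\ge m)\le2\p(\Vert X_0\Vert\ge m)
\end{equation*}
for all $m$. This is impossible, so $Z\notin\cG(\Psi)$. The last assertion follows from Theorem \ref{thm:dichotomy}.
\end{proof}

\subsection{Continuous time}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
\emph{Necessity.} The flow $(T_tG)_u=G_{t+u}-G_t$ preserves the law of $G$. Fix $\tau>0$. If $G$ is ergodic, choose $\tau$ so that $T_\tau$ is ergodic; for an ergodic measurable flow on a standard probability space, this excludes only countably many $\tau$ \cite{PS}. For $H>0$, the sequence $\zeta_k=\Lambda_\tau(H)\circ T_{k\tau}$ is stationary, and ergodic if $G$ is. Moreover,
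\begin{equation*}
\Lambda_{(N+1)\tau}(H)=\sum_{k=0}^Ne^{-k\tau H}\zeta_{-k}.
\end{equation*}
For $N\tau\le s\le(N+1)\tau$, we have
\begin{equation*}
\Vert\Lambda_s(H)-\Lambda_{N\tau}(H)\Vert\le\Vert e^{-N\tau H}\Vert\max_{0\le r\le\tau}\Vert\Lambda_r(H)\Vert\circ T_{-N\tau},
\end{equation*}
and the right side tends to zero in probability. So $G\in\cG_H$ if and only if $\zeta\in\cG(e^{-\tau H})$, and Theorem \ref{thm:char}(2) applies to the sequence $\Lambda_{N\tau}(H)$. By \eqref{Lambda}, its terms are continuous in $H$. As in Lemma \ref{lem:borel}, the sets
\begin{equation*}
\bigcup_{m\ge1}\bigcap_{N\ge1}\{h>0:\p(\Vert\Lambda_{N\tau}(H_0+hI)\Vert\le m)\ge1-\epsilon\}
\end{equation*}
are therefore $F_\sigma$. They decrease to $A$ as $\epsilon\downarrow0$, and in the ergodic case the set with $\epsilon=1/2$ equals $A$.

\emph{Sufficiency.} Let $A$ be the union of increasing compact sets $K_m$, and put $\delta_m(h)=\min(1,\dist(h,K_m))$. Let $\chi$ be continuous, equal to one on $[1/2,1]$ and zero outside $(1/4,2)$. List the functions $\chi(2^i\delta_m)$, with $m\ge1$ and $i\ge0$, as $\phi_1,\phi_2,\dots$. If $h\in A$, then $\delta_m(h)=0$ for large $m$, so only finitely many $\phi_j(h)$ are non-zero. If $h\notin A$, then for each $m$ some $2^i\delta_m(h)$ lies in $[1/2,1]$, so $\phi_j(h)=1$ for infinitely many $j$.

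For $g\in C_c^\infty(0,1)$, write $\tilde g(h)=\int_0^1e^{-hx}g(x)\,dx$. These functions are uniformly dense in the continuous functions on any compact interval. Indeed, if a signed measure on the interval annihilates them, its Laplace transform is entire and vanishes on $(0,1)$, so the measure is zero. Choose $g_j\in C_c^\infty(0,1)$ with
\begin{equation}
\label{laplace}
|\tilde g_j(h)-\exp(2^j)\phi_j(h)|\le1\qquad\text{for }h\in[1/j,j].
\end{equation}
Fix a unit vector $v$ and put $f_j(x)=g_j(x)e^{H_0x}v$, extended by zero outside $(0,1)$. Let $(M_k)_{k\in\Z}$ be i.i.d.\ with $\p(M_k=j)=2^{-j}$ for $j\ge1$, and let $V$ be independent of them and uniform on $[0,1)$. The process
\begin{equation}
\label{shot}
Y_u=\sum_{k\in\Z}f_{M_k}(k+V-u)
\end{equation}
has smooth paths. It is stationary and ergodic, being a factor of the suspension flow of height one over an i.i.d.\ sequence. Set $G_t=\int_0^tY_u\,du$. For $H=H_0+hI$ and $N=\lfloor s\rfloor\ge2$,
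\begin{equation*}
\Lambda_s(H)=\int_{V-1}^0e^{Hu}Y_u\,du+e^{HV}\sum_{k=1}^{N-1}e^{-kH}\tilde g_{M_{-k}}(h)v+\int_{-s}^{V-N}e^{Hu}Y_u\,du.
\end{equation*}
The first term does not depend on $s$. The norm of the last term is at most $\Vert e^{(1-N)H}\Vert(\Vert f_{M_{-N}}\Vert_{L^1}+\Vert f_{M_{-N-1}}\Vert_{L^1})$, which tends to zero in probability. By Remark \ref{rem:iid}, $G\in\cG_H$ if and only if
\begin{equation*}
\sum_{j\ge1}2^{-j}\log^+|\tilde g_j(h)|<\infty.
\end{equation*}
By \eqref{laplace}, the sum has finitely many non-zero terms if $h\in A$, and infinitely many terms of size at least $1/2$ if $h\notin A$. So $G$ realizes $A$. Countable intersections are realized by mixtures, as in the proof of Theorem \ref{thm:sets}.
\end{proof}

\begin{proof}[Construction for Example \ref{ex:moment}]
Take $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$, and let $w_j=\exp(-j2^j)$. Define $Y$ by \eqref{shot} with $f_j(x)=\exp(2^j)w_j^{-1}\psi(x/w_j)$, and set $G_t=Y_t-Y_0$. For $0<\alpha<1$,
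\begin{equation*}
\e|G_t|^\alpha\le2\e Y_0^\alpha=2\int_0^1\psi(x)^\alpha\,dx\sum_{j\ge1}2^{-j}\exp\big(2^j(\alpha-(1-\alpha)j)\big)<\infty.
\end{equation*}
On the other hand, $\Lambda_s(H)=Y_0-e^{-Hs}Y_{-s}-H\int_{-s}^0e^{Hu}Y_u\,du$, where $Y\ge0$ and
\begin{equation*}
\int_{-\infty}^0e^{Hu}Y_u\,du\ge\sum_{k\ge1}\exp\big(2^{M_{-k}}-H(k+1)\big).
\end{equation*}
Since $\e2^{M_0}=\infty$, the second Borel--Cantelli lemma shows that almost surely infinitely many terms exceed one. Hence $\Lambda_s(H)\to-\infty$ almost surely for every $H>0$.
\end{proof}

\end{document}
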